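# Minimizing the Probability of Lifetime Parisian Ruin with a Fixed or General Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** An individual invests in a Black–Scholes market and is ruined if, during her lifetime, an excursion of her wealth below zero outlasts a delay. Liang and Young minimized the probability of this event for exponential delays. We determine the minimum for every delay $\zeta$ with $\mathbb E\zeta^{-1/2}<\infty$, which is exactly the condition under which Parisian ruin of a Brownian motion is not immediate. The minimum is a power function of the shortfall from the safe level when wealth is positive, and the Legendre transform of the value of a game when wealth is negative. For a class that includes fixed, Erlang, and all other increasing-hazard delays, an optimal stopping problem replaces the game, and we construct an optimal strategy as a feedback of wealth and excursion age. For a fixed delay, we also find the exact order of the minimum as the lower wealth barrier recedes; it is smaller than for any exponential delay.

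**Keywords:** Parisian ruin · Optimal investment · Optimal stopping · Stochastic control

## 1 Introduction

Young [1] found how to invest in order to minimize the probability of running out of money before death. Because an individual can often sustain negative wealth for a while, Bayraktar and Young [2] minimized the expected time spent below zero instead. Liang and Young [3] minimized the probability that an excursion below zero outlasts an exponential clock, and they treated the corresponding reinsurance problem in [4]. Both papers rely on the clock's lack of memory, which makes wealth the only state variable.

In its original form, Parisian ruin involves a *fixed* delay, such as a contractual grace period. Its probability has been computed for uncontrolled processes with fixed delays (Dassios and Wu [5], Loeffen et al. [6]), Erlang delays (Landriault et al. [7]), and general delays (Nguyen and Borovkov [8]). Dividends have been optimized under a fixed delay by Czarna and Palmowski [9], but the control there does not act below zero. G. Liang et al. [10] study a single goal-reaching time under a smooth, decreasing discount function. Our criterion involves infinitely many excursions, and the cost of one excursion need not be monotone or continuous in its length.

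In this paper, we extend the main result of [3], Theorem 2.2 there, to general delays. Our Theorem 2.2 gives the minimum probability without any density or monotonicity assumption. Theorem 2.3 gives an optimal strategy for a class that contains both fixed and exponential delays. We know of no earlier solution for a non-exponential delay. The main difficulty is that the age of an excursion becomes a state variable, which is reset infinitely often while the individual controls the volatility.

Several of our tools have precedents. Duality between lifetime ruin and optimal stopping is due to Bayraktar and Young [11]. Monotone multipliers for wealth constraints go back to He and Pagès [12]. Discarding shallow excursions is a standard device for Parisian times [6], and digital payoffs appear in Browne's deadline problem [13].

Section 2 formulates and solves the problem. Section 3 compares the solution with those of [1] and [3], Section 4 specializes to a fixed delay, and Section 5 concludes.

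## 2 Minimizing the Probability of Lifetime Parisian Ruin

Section 2.1 reduces the problem to a single excursion. Section 2.2 solves it by duality, and Section 2.3 constructs the optimal strategy.

### 2.1 Financial Model and Verification Theorem

We keep the market of [3]. Let $B$ be a Brownian motion for a filtration $\mathbb F$ satisfying the usual conditions, and let $\mu>r>0$ and $\sigma,c,L>0$. A *strategy* is a progressively measurable process $\pi$ with $\int_0^t\pi_u^2\,du<\infty$ for all $t$. It is *Brownian* if it is adapted to the augmented filtration of $B$. Wealth follows
$$dW_t=(rW_t+(\mu-r)\pi_t-c)\,dt+\sigma\pi_t\,dB_t,\qquad W_0=w,\tag{2.1}$$
and is absorbed at $-L$ and at $c/r$.

Let $A_t$ be the age of the current excursion below zero, with $A_0=0$ and with $A_t=0$ when $W_t\ge0$. Each excursion receives a copy of a delay $\zeta\in\,]0,\infty]$ as its clock. The ruin time $\kappa$ is the infimum of the times at which the age exceeds the clock. The time of death $\tau_d$ is exponential with rate $\lambda>0$. The clocks, $\tau_d$, and $\mathbb F$ are independent. Throughout, we assume
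$$\mathbb P(\zeta<\infty)>0,\qquad \mathbb E\zeta^{-1/2}<\infty.\tag{2.2}$$
With $\bar F(t)=\mathbb P(\zeta\ge t)$, the probability of lifetime Parisian ruin is
$$J=\mathbb P(\kappa<\tau_d)=1-\mathbb E\int_0^\infty\lambda e^{-\lambda t}R_t\,dt,\qquad R_t=\prod_I\bar F\big(|I\cap[0,t]|\big),\tag{2.3}$$
in which $I$ runs over the excursion intervals. The value function is $\psi(w)=\inf_\pi J$. If $\zeta$ is exponential with rate $\rho$, absorption at $-L$ costs $\rho/(\lambda+\rho)$, so $\psi$ is the value function of [3].

Set $a=c/r$ and $b=a+L$. We work with the shortfall $X=a-W\in[0,b]$ and write $V(x)=\psi(a-x)$. Define
$$\theta=\frac{\mu-r}{\sigma},\qquad\delta=\frac{\theta^2}{2},\qquad H_t=e^{-(r+\delta)t-\theta B_t}.$$
Let $q>1$ be the solution of
$$r-\frac{\lambda}{q}=\frac{\delta}{q-1},\tag{2.4}$$
and put
$$\phi(x)=(x/a)^q,\qquad \pi_0(w)=\frac{\mu-r}{\sigma^2}\,\frac{a-w}{q-1}.$$
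Let $\tilde\phi=\phi$ on $[0,a]$, and let $\tilde\phi(x)=1+q(x-a)/a$ for $x>a$. We use three elementary facts.

**(F1) Replication.** The process $HX$ is a local martingale until absorption, $\mathbb E\sup_tH_t<\infty$, and $H_\infty=0$. Hence $X_0=\mathbb E[H_\tau X_\tau]$ for every stopping time $\tau$ no later than absorption. Conversely, in the Brownian filtration, let $\tau$ be a bounded stopping time and let $\xi\in[0,b]$ be $\mathcal F_\tau$-measurable. By martingale representation, $X_t=\mathbb E[H_\tau\xi\mid\mathcal F_t]/H_t$, $t\le\tau$, is the shortfall of a Brownian strategy, and $X_t<b$ for $t<\tau$.

**(F2) Ordinary ruin [1].** If $\eta$ is the hitting time of $x_1\in\,]0,b]$ from $x\le x_1$, then $\mathbb Ee^{-\lambda\eta}\ge\phi(x)/\phi(x_1)$, with equality under $\pi_0$. Indeed, by (2.4), $e^{-\lambda t}\phi(X_t)$ is a bounded submartingale until $\eta$, and a martingale under $\pi_0$.

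**(F3) Fast gambles.** Hold $\pi\equiv N$ until $X$ leaves an open subinterval of $]0,b[$. By Girsanov's theorem, as $N\to\infty$, the stopped process $X_{t/(\sigma N)^2}$ converges in total variation to a stopped Brownian motion. Thus the duration tends to zero in probability, and the exit probabilities tend to those of a fair gamble.

The probability of ruin during the gamble also tends to zero. The lengths of Brownian excursions have Itô measure proportional to $t^{-3/2}dt$, and
$$\int_0^\infty\mathbb P(\zeta<t)\,t^{-3/2}dt=2\,\mathbb E\zeta^{-1/2}<\infty.$$
Therefore $\sum_I(1-\bar F(|I|))<\infty$ almost surely for the stopped Brownian motion, and $\sum_I(1-\bar F(|I|/(\sigma N)^2))\to0$ by dominated convergence. If the integral diverged, Parisian ruin of a Brownian motion started at zero would be immediate.

We now describe the cost of one excursion. For $\beta\in[0,1]$, define
$$n(t)=e^{-\lambda t}\bar F(t),\qquad p(t)=\mathbb E[e^{-\lambda\zeta};\zeta<t],\qquad \ell=p(\infty),\qquad f_\beta=p+\beta n.$$
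Thus $f_\beta(t)$ is the probability of ruin if an excursion lasts for time $t$ and the probability of ruin afterward is $\beta$. We have
$$1-p(t)-n(t)=\lambda\int_0^tn(u)\,du,\tag{2.5}$$
and
$$0\le f_\beta\le1,\quad f_\beta(0)=f_\beta(0+)=\beta,\quad |f_\beta(t)-\ell|\le e^{-\lambda t},\quad f_\beta(t)+\lambda t\ \text{is non-decreasing}.\tag{2.6}$$
For $X_0=x\in\,]a,b]$, let $T\le\infty$ be the hitting time of $a$, and define
$$v_\beta(x)=\inf\mathbb Ef_\beta(T),\qquad v^+_\beta(x)=\inf\mathbb Ef_\beta(T+).$$
The first infimum is over all strategies on all filtered spaces, and the second is over Brownian strategies. By (2.6), $v_\beta\le v_\beta^+$. A bound valid on all filtered spaces also holds conditionally at stopping times, as one sees by conditioning on an event and shifting time.

**Theorem 2.1.** *Let $\beta\in[0,1]$ and $w=0$.*

1. *If $v_\beta\ge\beta\tilde\phi$ on $]a,b]$, then $J\ge\beta$ for every strategy on every filtered space.*
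2. *If $v^+_\beta(x)<\beta\tilde\phi(x)$ for some $x\in\,]a,b]$, then $J<\beta$ for some Brownian strategy.*

*Proof.* Fix $\varepsilon\in\,]0,L[$ and set $\varrho_0=0$. Let $\eta_j$ be the first visit of $X$ to $a+\varepsilon$ after $\varrho_{j-1}$, let $\varrho_j$ be the next visit to $a$, and let $T_j=\varrho_j-\eta_j$. Define
$$Z'_0=1,\qquad Z_j=Z'_{j-1}e^{-\lambda(\eta_j-\varrho_{j-1})},\qquad Z'_j=Z_jn(T_j),$$
with $Z_j=Z'_j=0$ if $\eta_j=\infty$. By path continuity, $\eta_j\to\infty$, so $Z'_j\to0$.

If clocks run only on the intervals $[\eta_j,\varrho_j]$, the probability of ruin is $J^\varepsilon=\mathbb E\sum_jZ_jp(T_j)$. These intervals are final parts of distinct excursions, and they increase to the full excursions as $\varepsilon\downarrow0$. By (2.3) and the left continuity of $\bar F$,
$$J^\varepsilon\uparrow J.\tag{2.7}$$
For any $\beta'\in[0,1]$ and any constant $K$, telescoping gives
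$$\sum_{j\le m}Z_jp(T_j)+\beta'Z'_m-\beta'=\sum_{j\le m}Z_j\big(f_{\beta'}(T_j)-\beta'K\big)+\beta'\sum_{j\le m}(KZ_j-Z'_{j-1}).\tag{2.8}$$

To prove part 1, take $0\le\beta'<\beta$ and $K=\phi(a+\varepsilon)$. For small $\varepsilon$,
$$v_{\beta'}(a+\varepsilon)\ge v_\beta(a+\varepsilon)-(\beta-\beta')\ge\beta'+\beta q\varepsilon/a\ge\beta'K.$$
The first sum on the right of (2.8) therefore has non-negative expectation. So does the second, by (F2). Letting $m\to\infty$ gives $J\ge J^\varepsilon\ge\beta'$, and we let $\beta'\uparrow\beta$.

To prove part 2, choose a Brownian strategy $\pi$ from $x$ with $\mathbb Ef_\beta(T+)<\beta\tilde\phi(x)$. For small $d>0$, repeat the following cycle. From $a$, make a fast gamble on $]a-d,x[$. Then follow $\pi_0$ from $a-d$, or $\pi$ from $x$, until $X$ returns to $a$.

The cycles are independent and identically distributed. Thus $J=P_1/(1-P_2)$, in which $P_1$ is the probability of lifetime ruin in the first cycle and $P_2$ is the probability of completing that cycle alive and unruined. The excursion that reaches $x$ has a positive age at that moment, and this age tends to zero as $N\to\infty$. By (F2) and (F3),
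$$P_1\to\frac{d\,\mathbb Ep(T+)}{x-a+d},\qquad P_2\to\frac{d\,\mathbb En(T+)+(x-a)\phi(a-d)}{x-a+d}.$$
Letting $N\to\infty$ and then $d\downarrow0$, we obtain
$$J\to\frac{\mathbb Ep(T+)}{\tilde\phi(x)-\mathbb En(T+)}<\beta.\qquad\square$$

### 2.2 Solving for $\psi$ via a Related Game

For $y>0$, define
$$\hat\psi_\beta(y)=\sup_D\inf_\tau\Pi(D,\tau),\qquad \Pi(D,\tau)=\mathbb E\Big[c\int_0^\tau Y_t\,dt+\min\{f_\beta(\tau),\,\ell-LY_\tau\}\Big],\tag{2.9}$$
in which $Y=DH$. Here $D$ runs over bounded, non-decreasing, left-continuous adapted processes with $D_0=y$, and $\tau\le\infty$ runs over stopping times, both in the Brownian filtration. The process $D$ is a multiplier for the constraint $W\le0$. It is needed because, for some delays, the individual would prefer not to reset her clock.

**Proposition 2.1.** *The functions $v_\beta$ and $v_\beta^+$ coincide and are convex and non-decreasing on $]a,b]$. Moreover,*
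$$\hat\psi_\beta(y)=\inf_{a<x\le b}\big[v_\beta(x)+(a-x)y\big].\tag{2.10}$$

*Proof.* We drop the subscript $\beta$ and fix $y>0$. Let $\hat v$ be the right side of (2.10), and let $\hat v^+$ be its analog for $v^+$.

*Step 1: weak duality.* Given a strategy from $x$, let $\tau$ be the exit time of $X$ from $]a,b[$. Until $\tau$, we have $W\le0$, and $HW+c\int H$ is a local martingale. Hence $YW+c\int Y$ is a local supermartingale, and it is dominated by an integrable variable. Also, $f(T)+Y_\tau W_\tau$ equals either $f(\tau)$ or $\ell-LY_\tau$. Therefore
$$\Pi(D,\tau)\le\mathbb Ef(T)+(a-x)y.\tag{2.11}$$
In particular, $\hat\psi(y)\le\hat v^+$.

*Step 2: a discrete multiplier.* Fix a horizon $h$, and put $\Delta=h/M$ and $t_k=k\Delta$. Below, $o(1)$ refers to $M\to\infty$. With the convention $f(t_{-1})=\beta$, define functions of $u\ge0$ by
$$g_k(u)=\min\{f(t_{k-1}),\ell-Lu\},\qquad G_M=g_M,$$
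$$C_k(u)=a(1-e^{-r\Delta})u+\mathbb EG_{k+1}(uH_\Delta),\qquad G_k(u)=\min\Big\{g_k(u),\max_{u'\ge u}C_k(u')\Big\}.$$
By backward induction, for small $\Delta$, each $G_k$ is concave with slopes in $[-L,0]$ and $G_k(0)\ge0$. Each $C_k$ is concave, is differentiable on $]0,\infty[$, and satisfies $C_k(0)\ge0$ and $C_k(u)\le1-Lu/2$. Thus $C_k$ has a maximizer $m_k\le2/L$, and the inner maximum equals $C_k(u\vee m_k)$.

Set $D_0=y$ and $D_t=D_{t_k}\vee(m_k/H_{t_k})$ on $]t_k,t_{k+1}]$, and keep $D$ constant after $h$. By the recursion, $G_k(Y_{t_k})+c\int_0^{t_k}Y$ is a submartingale in every filtration for which $B$ is a Brownian motion. Moreover,
$$\sup_{t\le h}Y_t\le(y\vee2/L)\sup_{u\le t\le h}H_t/H_u,$$
and this bound is integrable and independent of $M$.

Let $\tau$ be a stopping time of such a filtration. Replacing $\tau$ by $\tau\wedge h$ increases $\Pi$ by at most $e^{-\lambda h}$, by (2.6) and because $Y$ is a supermartingale after $h$. Now round $\tau\wedge h$ up to a grid point $t_\nu$. Then $f(\tau\wedge h)\ge f(t_{\nu-1})-\lambda\Delta$. Because $D$ is constant on $[\tau\wedge h,t_\nu]$, the terms involving $Y$ change by $o(1)$ in $L^1$, uniformly in $\tau$. Optional sampling yields
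$$\Pi(D,\tau)\ge G_0(y)-e^{-\lambda h}-o(1).$$
Truncating $D$ at a high level changes $\Pi$ arbitrarily little, uniformly in $\tau$. By (2.9) and (2.11), we conclude that
$$G_0(y)\le\min\{\hat\psi(y),\hat v\}+e^{-\lambda h}+o(1).\tag{2.12}$$

*Step 3: a matching strategy.* We have $C_k(y)\ge G_{k+1}(y)-Ly\,\mathbb E|H_\Delta-1|$ and $f(\Delta)\to\beta$. Hence $G_2(y)\le G_0(y)+o(1)$. We start the recursion from index $2$ at time $0$, which leaves time to spare before any atom of $\zeta$.

Set $Q_2=y$ and $Q_{k+1}=(Q_k\vee m_k)H_{t_{k-1}}/H_{t_{k-2}}$. Let $\nu\ge2$ be the first index with $G_\nu(Q_\nu)=g_\nu(Q_\nu)$, and let $\Lambda=\{g_\nu(Q_\nu)=f(t_{\nu-1})\}$. Define
$$w_k=C_k'(Q_k\vee m_k)\quad(k<\nu),\qquad w_\nu=-L\mathbf 1_{\Lambda^c}.$$
Then $w_k\in[-L,0]$ is a supergradient of $G_k$ at $Q_k$. For $k>2$ it equals $G_k'(Q_k)$ almost surely, because $Q_k$ has a density. For $k<\nu$, we have $w_k=0$ if $Q_k\le m_k$. Differentiating $C_k$ therefore gives, on $\{k<\nu\}$,
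$$H_{t_{k-2}}(a-w_k)=\mathbb E\big[H_{t_{k-1}}(a-w_{k+1})\mid\mathcal F_{t_{k-2}}\big],$$
$$G_k(Q_k)-Q_kw_k=\mathbb E\big[G_{k+1}(Q_{k+1})-Q_{k+1}w_{k+1}\mid\mathcal F_{t_{k-2}}\big].$$

Let $X$ replicate $a-w_\nu$ at $\tau=t_{\nu-2}$, as in (F1). The first identity shows that $X_{t_{k-2}}=a-w_k\ge a$ for $k\le\nu$, so $X\ge ae^{-r\Delta}$ on $[0,\tau]$. The second shows that
$$G_2(y)=\mathbb E\big[f(t_{\nu-1})\mathbf 1_\Lambda+\ell\mathbf 1_{\Lambda^c}\big]+(a-X_0)y.\tag{2.13}$$

The dynamics of the shortfall are linear in $(X,\pi)$. Thus $e^{2r\Delta}X$, absorbed at $b$, is also a shortfall process; if it would start above $b$, we start it at $b$. It stays strictly above $a$ on $[0,\tau]$. Let $\vartheta$ be its absorption time. On $\Lambda^c$ we have $\vartheta\le\tau$, and the cost is $\ell$. On $\{\vartheta\le\tau\}$,
$$be^{-2r\Delta}H_\vartheta\le H_\vartheta X_\vartheta\le bH_\vartheta-L\,\mathbb E[H_\tau\mathbf 1_\Lambda\mid\mathcal F_\vartheta].$$
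Hence $\mathbb E[H_\tau;\Lambda,\vartheta\le\tau]\le2r\Delta b/L$. As $\mathbb E[1/H_\tau]$ is bounded for fixed $h$, the Cauchy–Schwarz inequality gives $\mathbb P(\Lambda,\vartheta\le\tau)=o(1)$.

On the rest of $\Lambda$, the process equals $ae^{2r\Delta}$ at time $\tau$. A fast gamble on $]a,b[$ then achieves $T<\tau+\Delta$ with probability $1-o(1)$, in which case $f(T+)\le f(t_{\nu-1})+\lambda\Delta$. By (2.13),
$$\hat v^+\le G_2(y)+o(1)\le G_0(y)+o(1).$$
Combine this with (2.12) and Step 1, and let $M\to\infty$ and then $h\to\infty$. We obtain $\hat v=\hat v^+=\hat\psi(y)$.

*Step 4: inversion.* A fast gamble between two points of $]a,b]$ shows that $v^+$ is convex, because $t\mapsto f(t+)$ is right-continuous. To see that it is non-decreasing, let $x_1<x_2$. From $x_1$, hold $\pi=0$ until meeting a given shortfall process started at $x_2$, and copy that process afterward. Both then have the same $T$. Consequently, for $a<x<b$,
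$$v^+(x)=\sup_{y>0}\big[\hat\psi(y)-(a-x)y\big]\le v(x).$$
At $b$, both functions equal $\ell$. $\square$

We can now state our main result.

**Theorem 2.2.** *Let $\zeta$ be any delay satisfying (2.2). There is a largest $\beta^*\in\,]0,1]$ such that*
$$\hat\psi_{\beta^*}(\beta^*qr/c)=\beta^*,$$
*and the minimum probability of lifetime Parisian ruin is*
$$\psi(w)=\begin{cases}\displaystyle\sup_{y>0}\big[\hat\psi_{\beta^*}(y)-wy\big],&-L<w<0,\\[1ex] \beta^*(1-rw/c)^q,&0\le w\le c/r,\end{cases}\tag{2.14}$$
*with $\psi(-L)=\ell$. Brownian strategies come arbitrarily close to this value. Moreover,*
$$\beta^*(1-qrw/c)\le\psi(w)\le\beta^*(1-rw/c)^q,\qquad -L\le w\le0.\tag{2.15}$$
*In particular, $\psi$ is convex and is differentiable at $0$.*

*Proof.* Define
$$\beta^*=\inf_{a<x\le b}\ \inf_\pi\ \frac{\mathbb Ep(T)}{\tilde\phi(x)-\mathbb En(T)}\le\frac{\ell}{\tilde\phi(b)}<1,\tag{2.16}$$
with strategies as in the definition of $v_\beta$. Then $v_\beta\ge\beta\tilde\phi$ on $]a,b]$ if and only if $\beta\le\beta^*$. For $\beta>0$, (2.10) shows that this is equivalent to $\hat\psi_\beta(\beta q/a)\ge\beta$. The reverse inequality always holds, by taking $\tau=0$.

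Because $v_\beta=v_\beta^+$, Theorem 2.1 gives $V(a)=\beta^*$, and Brownian strategies approach this value. Now condition at the first visit to $a$. For $x<a$, (F2) gives $V(x)=\beta^*\phi(x)$. For $x>a$, we get $V(x)=v_{\beta^*}(x)$. In both cases Brownian strategies suffice. This proves (2.14) and the lower bound in (2.15).

For the upper bound, start at $a$ and let $\eta$ be the hitting time of $x>a$. Running clocks only from time $\eta$ increases $R$ in (2.3). Hence
$$J\ge\mathbb E[e^{-\lambda\eta}]\,V(x)\ge V(x)/\phi(x),$$
so $V(x)\le\beta^*\phi(x)$. Taking $x=b$ shows that $\beta^*\ge\ell/\phi(b)>0$. $\square$

### 2.3 The Optimal Strategy via a Free-Boundary Problem

Let $z=\sup\{t:\bar F(t)>0\}\le\infty$. In this section, we assume that the delay is "new better than used" and regular:

**(N)** $\bar F(s+t)\le\bar F(s)\bar F(t)$ for all $s,t\ge0$, and $\bar F$ is Lipschitz on compact subsets of $[0,z[$.

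An atom at $z$ is allowed. Condition (N) holds whenever the hazard rate is non-decreasing on $[0,z[$. Examples include fixed, exponential, Erlang, and uniform delays, and the minimum of an exponential and a fixed delay. By (2.5), (N) implies
$$f_\beta(s+t)\ge p(s)+n(s)f_\beta(t).\tag{2.17}$$

For $\beta\in\,]0,1]$, put $y_0=\beta q/a$ and define
$$\Phi_0(t,y)=p(t)+\min_{0\le x\le a}\big[\beta n(t)\phi(x)-xy\big],\qquad\Phi(t,y)=\min\{\Phi_0(t,y),\,\ell-by\}.$$
Note that $\Phi_0(t,y)\le f_\beta(t)-ay$, with equality for $y\ge y_0n(t)$. Consider the Brownian stopping problem
$$U^\beta(s,y)=\inf_{\tau\le\infty}\mathbb E\,\Phi(s+\tau,yH_\tau).\tag{2.18}$$
Unless we display $\beta$ as an index, we take $\beta=\beta^*$ and write $U$ and $f$.

**Proposition 2.2.** *For $s<z$, the function $U(s,\cdot)$ is concave and continuously differentiable on $]0,\infty[$. There are free boundaries*
$$y_0n(s)\le y_-(s)<y_+(s)\le\infty$$
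*such that $U=\Phi_0$ for $y\le y_-(s)$, $U=\ell-by$ for $y\ge y_+(s)$, and $U<\Phi$ in between. Between the boundaries, $U$ is smooth and*
$$U_s-ryU_y+\delta y^2U_{yy}=0,\tag{2.19}$$
$$-\delta yU_{yy}\ge-rU_y-\lambda a/q>0.\tag{2.20}$$
*Furthermore, $-U_y(s,\cdot)$ maps $]y_-(s),y_+(s)[$ bijectively onto $]a,b[$.*

*Proof.* For $t>z$, we have $\Phi(t,y)=\ell-by\ge\Phi(z,y)$. As $H$ is a supermartingale, we may restrict to $\tau\le z-s$. On $[0,z]$, the payoff is uniformly continuous in $t$, uniformly in $y$, and it is concave in $y$ with slopes in $[-b,0]$. Thus $U$ is continuous, and it is concave in $y$ with slopes in $[-b,0]$.

We use the standard facts for a continuous payoff with integrable supremum; see [14, Appendix D] and [15, Chapters I and III]. The process $U(s+t,yH_t)$ is a submartingale, the first entry time $\tau^*$ into $\{U=\Phi\}$ is optimal, and the process stopped at $\tau^*$ is a martingale. Consequently, $U$ is smooth and solves (2.19) on $\{U<\Phi\}$.

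*Step 1: stopping is optimal for $y\le y_0n(s)$.* Let $\tau$ be bounded, let $\xi\in[0,a]\cup\{b\}$ be $\mathcal F_\tau$-measurable, and put $x=\mathbb E[H_\tau\xi]$. Starting from $x$, replicate $\xi$. On $\{\xi\le a\}$, continue with $\pi_0$ until reaching $a$, and then act nearly optimally.

By (N), $R_t\ge\bar F(t)$. Set $\bar\tau=\tau$ on $\{\xi\le a\}$ and $\bar\tau=\infty$ otherwise. Then (2.3) gives
$$1-V(x)\ge\mathbb E\Big[\lambda\int_0^{\bar\tau}n(t)\,dt+n(\bar\tau)\big(1-\beta\phi(\xi)\big)\Big].$$
Multiply by $n(s)$, and use $n(s)n(t)\ge n(s+t)$ and (2.5). The result is
$$p(s)+n(s)V(x)\le\mathbb E\Big[\big(p(s+\tau)+\beta n(s+\tau)\phi(\xi)\big)\mathbf 1_{\{\xi\le a\}}+\ell\mathbf 1_{\{\xi=b\}}\Big].\tag{2.21}$$
Choose $\xi$ to attain the minima defining $\Phi(s+\tau,yH_\tau)$. Because $V\ge\beta\tilde\phi$, we obtain, for $y\le y_0n(s)$,
$$\mathbb E\Phi(s+\tau,yH_\tau)\ge p(s)+\beta n(s)\tilde\phi(x)-xy\ge\Phi_0(s,y).$$
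Bounded stopping times suffice in (2.18), by dominated convergence. Hence $U=\Phi_0$ for these $y$.

*Step 2: smooth fit.* For $s<s_1<z$, regard $U(s,y)$ as a value with horizon $s_1-s$ and terminal payoff $U(s_1,\cdot)$. As in [16], rescale time by writing $\tau=(s_1-s)\vartheta$. Then $\vartheta\le1$ ranges over a set of stopping times independent of $s$, and $H_\tau$ becomes
$$\exp\big(-(r+\delta)(s_1-s)\vartheta-\theta\sqrt{s_1-s}\,B_\vartheta\big).$$
Both payoffs are Lipschitz. Therefore, for $s,s'$ in a compact subset of $[0,z[$,
$$|U(s,y)-U(s',y)|\le C(1+y)|s-s'|.\tag{2.22}$$
The submartingale property now gives $U(s,y)\le\mathbb EU(s,yH_t)+O(t)$. A concave kink at $y$ would make the right side at most $U(s,y)-C'\sqrt t+O(t)$ with $C'>0$, a contradiction. Thus $U(s,\cdot)$ is $C^1$.

*Step 3: the boundaries.* On $[y_0n(s),\infty[$, the concave function $U+ay$ is at most $f(s)$, with equality at the left endpoint. It is therefore non-increasing there, and it tends to $-\infty$. Likewise, $U+by$ is non-decreasing and at most $\ell$. This gives the two stopping intervals. By smooth fit, $-U_y=a$ at $y_-(s)$ and $-U_y=b$ at $y_+(s)$. If $y_+(s)=\infty$, the latter holds as a limit, because $U\le\ell-by$. In particular, $y_-(s)<y_+(s)$.

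*Step 4: strict concavity.* Start between the boundaries with $s>0$, and put $Y=yH$. By Step 1 and continuity, $Y_{\tau^*}\ge y_0n(s+\tau^*)$. The payoff at $\tau^*$ is thus either $f(s+\tau^*)-aY_{\tau^*}$ or $\ell-bY_{\tau^*}$.

Use the same $\tau^*$ from $(s-d,y)$. Since $f(t-d)-f(t)\le\lambda\beta\int_{t-d}^tn$, letting $d\downarrow0$ gives
$$-U_s\le\lambda\beta\,\mathbb En(s+\tau^*)\le\frac{\lambda\beta}{y_0}\,\mathbb EY_{\tau^*}\le\frac{\lambda ay}{q}.$$
Together with (2.19), this gives the first inequality in (2.20), which extends to $s=0$ by continuity. The second follows from $-U_y\ge a$ and (2.4). Bijectivity follows from Step 3. $\square$

**Theorem 2.3.** *Assume (N). Then $\beta^*$ is the largest $\beta\in\,]0,1]$ with $U^\beta(0,\beta q/a)=\beta(1-q)$, and*
$$\psi(w)=\max_{y>0}\big[U(0,y)+(c/r-w)y\big],\qquad -L<w<0.\tag{2.23}$$
*Define*
$$\pi^*(w,s)=\begin{cases}-\dfrac{\mu-r}{\sigma^2}\,y\,U_{yy}(s,y),&-L<w<0,\ s<z,\\[1ex] \pi_0(w),&\text{otherwise},\end{cases}\tag{2.24}$$
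*in which $y$ uniquely solves $-U_y(s,y)=c/r-w$. For every initial wealth, (2.1) with $\pi_t=\pi^*(W_t,A_t)$ has a weak solution, and every such solution is optimal.*

*Proof.* *Step 1: one excursion.* For $s<z$ and $a\le x<b$, define $\Psi$ by
$$p(s)+n(s)\Psi(s,x)=\max_{y>0}\,[U(s,y)+xy].$$
The function $\Psi$ is convex in $x$, is continuous for $x>a$, and satisfies $\Psi(s,a)=\beta$.

Given $x\in\,]a,b[$, let $y$ be the maximizer, and put $Y=yH$ and $X_t=-U_y(s+t,Y_t)$ for $t<\tau^*$. Differentiating (2.19) and applying Itô's formula yields
$$dX_t=rX_t\,dt-\sigma\pi^*(a-X_t,s+t)(dB_t+\theta\,dt).$$
This is the feedback equation with initial age $s$. Its coefficients are smooth on $[0,z[\,\times\,]a,b[$, so every solution agrees with $X$ until $\tau^*$.

On $\{\tau^*<\infty\}$, the function $U(s+\tau^*,\cdot)$ is almost surely differentiable at $Y_{\tau^*}$. If $s+\tau^*<z$, this is smooth fit; otherwise it holds because $Y_{z-s}$ has a density. At that point, $U$ touches one of its two affine majorants from Step 4 of the preceding proof. By concavity and continuity of $U$, $X_t$ therefore tends to the corresponding value $a$ or $b$ as $t\uparrow\tau^*$. Hence
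$$\Phi(s+\tau^*,Y_{\tau^*})=f(s+T)-Y_{\tau^*}X_{\tau^*},$$
also on $\{\tau^*=\infty\}$, where the product is zero. The strategy is locally square-integrable because the local martingale $HX$ converges at $\tau^*$. Taking expectations and using (F1), we obtain
$$\mathbb Ef(s+T)=p(s)+n(s)\Psi(s,x).\tag{2.25}$$

Conversely, for any $\beta$, use the exit time of a Brownian strategy from $]a,b[$ in (2.18). By (F1) and Proposition 2.1,
$$U^\beta(0,y)\le v_\beta(x)-xy.\tag{2.26}$$
Together with (2.25), this gives $\Psi(0,\cdot)=V$, which is (2.23). If $U^\beta(0,\beta q/a)=\beta(1-q)$, then (2.26) gives $v_\beta\ge\beta\tilde\phi$, so $\beta\le\beta^*$. The equality does hold at $\beta^*$, by Proposition 2.2.

*Step 2: existence.* For $s\ge0$ and $x>0$, set
$$\gamma(s,x)=\Big(\frac{x}{\sigma\pi^*(a-x,s)}\Big)^2.$$
By (2.20) and (2.4), $0<\gamma\le(q-1)^2/\theta^2$. Equality holds if $s\ge z$ or $x\notin\,]a,b[$.

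Let $\mathcal X_u=(a-w)e^{\mathcal B_u-u/2}$ for a Brownian motion $\mathcal B$; the absorbing initial states are trivial. On each excursion of $\mathcal X$ above $a$, solve
$$d\alpha_u=\gamma(\alpha_u,\mathcal X_u)\,du,$$
with $\alpha=0$ at the left endpoint. Set $\alpha=0$ off these excursions.

An adapted solution exists. The functions $\gamma_m(s,x)=\sup_{s'\ge0}[\gamma(s',x)-m|s-s'|]$ are Lipschitz in $s$, so they give unique adapted solutions $\alpha^m$, which decrease to a limit $\alpha$. We have $\gamma_m(\alpha^m_u,\mathcal X_u)\to\gamma(\alpha_u,\mathcal X_u)$, by continuity if $\alpha_u<z$ and trivially if $\alpha_u\ge z$. Bounded convergence shows that $\alpha$ is a solution.

The clock $t(u)=\int_0^u\gamma(\alpha,\mathcal X)$ is continuous and strictly increasing. It tends to infinity because $\mathcal X_u\to0$. Let $u(t)$ be its inverse, and put $X_t=\mathcal X_{u(t)}$. The excursion age of $X$ is $A_t=\alpha_{u(t)}$, and $X$ is a continuous local martingale with
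$$d\langle X\rangle_t=\sigma^2\pi^*(a-X_t,A_t)^2\,dt.$$
Thus $dX=-\sigma\pi^*d\tilde B$ for a Brownian motion $\tilde B$. As $\gamma$ is bounded, Girsanov's theorem on path space gives a measure under which $B_t=\tilde B_t+\int_0^t\big(r\sqrt{\gamma(A_u,X_u)}-\theta\big)du$ is a Brownian motion. Then $a-X$, absorbed at $-L$, solves (2.1).

*Step 3: optimality.* Take any solution. By (F2) and (2.25), it suffices to treat $X_0=a$. Use the notation of Theorem 2.1, and apply (2.8) with $\beta'=\beta$ and $K=1+q\varepsilon/a$. Put
$$I_\varepsilon=\mathbb E\int_0^\infty e^{-\lambda t}\mathbf 1_{\{a<X_t<a+\varepsilon\}}\,dt,$$
which tends to zero with $\varepsilon$.

The function $\tilde\phi$ is $C^1$ and piecewise $C^2$. The drift of $e^{-\lambda t}\tilde\phi(X_t)$ vanishes on $\{X\le a\}$. On $\{X>a\}$ it is at most $e^{-\lambda t}qrb/a$, because $\pi^*\ge0$. Applying this on each interval $[\varrho_{j-1},\eta_j]$ gives
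$$\mathbb E\sum_{j\le m}(KZ_j-Z'_{j-1})\le\frac{qrb}{a}\,I_\varepsilon.\tag{2.27}$$
Also, $\sum_{j\le m}(Z'_{j-1}-Z_j)\le1$, since $Z_j\ge Z'_j$. Adding this to (2.27) shows that $\varepsilon\,\mathbb E\sum_jZ_j\le C$, with $C$ independent of $\varepsilon$.

Fix $d>0$. By (2.15), we can choose $x_1\in\,]a,b[$, and then $s_0\in\,]0,z[$, so that
$$\Psi(s,x_1)\le\beta+(y_0+d)(x_1-a),\qquad s\le s_0.$$
Let $\varepsilon<x_1-a$. On $\{A_{\eta_j}\le s_0\}$, (2.17), (2.25), and convexity give
$$\mathbb E[f(T_j)\mid\mathcal F_{\eta_j}]\le\Psi(A_{\eta_j},a+\varepsilon)\le\beta K+d\varepsilon.$$
These indices contribute at most $Cd$ to the expectation of the first sum on the right of (2.8).

Each remaining term is at most $e^{-\lambda\eta_j}$, and for such an index $a<X<a+\varepsilon$ throughout $]\eta_j-s_0,\eta_j[$. These intervals are disjoint, so the remaining terms contribute at most $I_\varepsilon/s_0$. Therefore
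$$J^\varepsilon\le\beta+Cd+(1/s_0+qrb/a)\,I_\varepsilon.$$
Let $\varepsilon\downarrow0$, use (2.7), and then let $d\downarrow0$. We obtain $J\le\beta=\psi(0)$. $\square$

## 3 Properties of the Minimum Probability and the Optimal Investment Strategy

We answer two questions in this section.

1. How does our solution reduce to that of Liang and Young?
2. Does the extra leverage they found for negative wealth persist for other delays?

For an exponential delay with rate $\rho$, we have $n(t)=e^{-(\lambda+\rho)t}$ and $p(s+t)=p(s)+n(s)p(t)$. Hence
$$U(s,y)=p(s)+n(s)\,U\big(0,y/n(s)\big),$$
and $\pi^*$ does not depend on the age. Writing $\hat\psi(y)=U(0,y)+ay$, equation (2.19) becomes
$$(\lambda+\rho)\hat\psi=-(r-\lambda-\rho)y\hat\psi_y+\delta y^2\hat\psi_{yy}+cy+\rho.$$
With the smooth-fit conditions of Proposition 2.2 and the differentiability of $\psi$ at $0$, this is the free-boundary problem solved in [3, Section 2.2].

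The next proposition extends [3, Proposition 3.1] and quantifies the gap.

**Proposition 3.1.** *Under (N), for $-L<w<0$ and $s<z$,*
$$\pi^*(w,s)\ge\pi_0(w)+\frac{2\lambda|w|}{q(\mu-r)}.$$

*Proof.* Put $x=a-w$. By (2.20) and (2.4), respectively,
$$\pi^*\ge\frac{2}{\mu-r}\Big(rx-\frac{\lambda a}{q}\Big),\qquad\pi_0=\frac{2}{\mu-r}\Big(rx-\frac{\lambda x}{q}\Big).$$
Subtract the second expression from the first. $\square$

## 4 A Fixed Delay: Representation and Asymptotics in $L$

Throughout this section, $\zeta\equiv z\in\,]0,\infty[$. Thus $\ell=e^{-\lambda z}$, and $p(t)=0$ and $n(t)=e^{-\lambda t}$ for $t\le z$.

### 4.1 Representation through the Free Boundaries

As for American options [15], the value can be written in terms of the boundaries and lognormal expectations.

**Proposition 4.1.** *For $s<z$ and $y>0$,*
$$U(s,y)=\mathbb E\Big[\Phi(z,yH_{z-s})-\int_s^z\chi(t,yH_{t-s})\,dt\Big],$$
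*in which*
$$\chi(t,y)=\big(cy-\lambda\beta^*e^{-\lambda t}\big)\mathbf 1_{\{y_0e^{-\lambda t}<y\le y_-(t)\}}+(c+rL)\,y\,\mathbf 1_{\{y\ge y_+(t)\}}.$$

*Proof.* By (2.22), (2.19), smooth fit, and the form of $\Phi$, the weak derivatives $U_s$, $U_y$, and $U_{yy}$ are locally bounded on $[0,z[\,\times\,]0,\infty[$. Almost everywhere on $\{U=\Phi\}$, they agree with those of $\Phi$. A direct computation using (2.4) gives $U_s-ryU_y+\delta y^2U_{yy}=\chi$ almost everywhere. Itô's formula holds for a locally non-degenerate diffusion and a function with these weak derivatives [17, Section 2.10]. Because $|U|+|\chi|\le C(1+y)$, dominated convergence removes the localization. $\square$

### 4.2 Asymptotics of $\psi$ for Large $L$

For exponential delays, [3, Proposition 3.4] states that $\psi\to0$ as $L\to\infty$. The formulas in [3, Proposition 2.1] show that $\psi(0)$ is then of exact order $1/L$. A fixed delay gives a smaller order.

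**Proposition 4.2.** *There are constants $0<C_1\le C_2<\infty$, independent of $L$, such that for all large $L$,*
$$\frac{C_1}{L}\,e^{-2\sqrt{\delta z\ln L}}\le\psi(0)\le\frac{C_2}{L}\,e^{-2\sqrt{\delta z\ln L}}.$$

*Proof.* Let $\mathcal N$ be the standard normal distribution function, and note that $2\sqrt{\delta z\ln L}=\theta\sqrt{2z\ln L}$.

For the upper bound, choose $k$ with $L\mathcal N(-k)=a(e^{rz}-1)$, so that $k=\sqrt{2\ln L}+o(1)$. Put $\Lambda=\{B_z+\theta z<-k\sqrt z\}$ and $\xi=a+L\mathbf 1_\Lambda$. Then $\mathbb E[H_z\xi]=a$. Inequality (2.21) with $s=0$ and $\tau=z$ gives $\beta^*\le e^{-\lambda z}(\beta^*+\mathbb P(\Lambda))$. The upper bound follows from
$$\mathbb P(\Lambda)=\mathcal N(-k-\theta\sqrt z)\le e^{-k\theta\sqrt z}\mathcal N(-k).$$

For the lower bound, we use (2.16). Take any strategy from $x\in\,]a,b]$. Let $\tau$ be the minimum of $z$ and the exit time from $]a,b[$, and let $\Lambda=\{T>z\}$. Off $\Lambda$, we have $\tau=T$ and $W_\tau=0$. By (F1), for any $K\ge2$,
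$$x-a+c\,\mathbb E\int_0^\tau H_t\,dt=\mathbb E[H_\tau|W_\tau|]\le LK\,\mathbb P(\Lambda)+L\,\mathbb E(H_\tau-K)^+.\tag{4.1}$$

Let $\vartheta$ be the exit time of $H$ from $]1/2,2[$, and put $m=\mathbb E[\tau\wedge\vartheta]$. Below, $C$ denotes constants independent of $L$, $x$, and the strategy. Itô's formula gives
$$\mathbb P(\vartheta\le\tau)\le4\,\mathbb E(H_{\tau\wedge\vartheta}-1)^2\le Cm.$$
Hence $\mathbb E\tau\le Cm$, while $\mathbb E\int_0^\tau H\ge m/2$.

Choose $K=2\exp(\theta\sqrt{2z\ln L}+\theta^2z)$. The strong Markov property at $\vartheta$ and the reflection principle give
$$\mathbb E(H_\tau-K)^+\le Cm\,\mathbb E\Big(2\sup_{t\le z}H_t-K\Big)^+\le Cm\,\mathcal N\big(-\sqrt{2\ln L}\big).$$
Since $L\mathcal N(-\sqrt{2\ln L})\to0$, inequality (4.1) yields $x-a+cm/4\le LK\,\mathbb P(\Lambda)$ for large $L$. The denominator in (2.16) therefore satisfies
$$\tilde\phi(x)-\mathbb En(T)\le\frac qa(x-a)+\lambda\mathbb E\tau+\mathbb P(\Lambda)\le CLK\,\mathbb P(\Lambda).$$
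The numerator equals $e^{-\lambda z}\mathbb P(\Lambda)$. Thus $\beta^*\ge e^{-\lambda z}/(CLK)$, which is the lower bound. $\square$

## 5 Conclusions

We determined the minimum probability of lifetime Parisian ruin for every delay satisfying (2.2). For positive wealth, the delay enters only through the constant $\beta^*$. Under (N), and in particular for a fixed delay, we constructed an optimal strategy. It agrees with the ordinary ruin-minimizing strategy above zero and invests strictly more below zero. The distribution of the delay also affects the order of the minimum for large $L$.

Two questions remain open. We solved the feedback equation in the weak sense, and we have not shown that it has a strong solution. For delays outside (N), we found the value and nearly optimal strategies, but we have not determined when the infimum is attained.
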